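# Randomized Block Orthogonal Matching Pursuit: A Sparsity-Free RIP Bound for Support Recovery of Signals with Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block orthogonal matching pursuit (BOMP) finds the support of a block $K$-sparse signal in $K$ iterations if the block RIP constant satisfies $\delta^B_{K+1}<1/\sqrt{K+1}$ and the nonzero blocks are large compared with the noise. This paper asks whether the bound must decay with $K$ when the matrix is arbitrary but the nonzero blocks, of length $d$, have random directions. For BOMP it must: failure can occur at order $\sqrt{d/K}$. The decay disappears if each block is drawn with probability proportional to a high power of its correlation with the residual. With $M$ blocks, any $\delta^B_{K+1}\le cd/\log^7M$ bounded away from $1/2$ from below then gives exact support recovery in $K$ iterations with high probability. This holds for arbitrary bounded noise under a magnitude condition that is also free of $K$, and it includes ordinary sparse signals with random signs. For Gaussian blocks in sufficiently weak Gaussian noise, $d\ge C\log M$ is enough. The constant $1/2$ cannot be increased.

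## I. Introduction

Compressed sensing recovers a structured signal from few linear measurements. In the block sparse model,
$$
\mathbf y=\mathbf A\mathbf x+\mathbf e, \tag{1}
$$
where $\mathbf x$ consists of $M$ blocks $\mathbf x[\ell]\in\mathbb R^d$, the matrix $\mathbf A\in\mathbb R^{m\times Md}$ has corresponding column blocks $\mathbf A[\ell]$, and $\mathbf e$ is noise. The support is $T=\{\ell:\mathbf x[\ell]\ne\mathbf 0\}$, and we assume $1\le|T|=K<M$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 1** ([3]). The block restricted isometry property (RIP) constant $\delta^B_k$ is the least $\delta$ such that
$$(1-\delta)\|\mathbf h\|^2\le\|\mathbf A\mathbf h\|^2\le(1+\delta)\|\mathbf h\|^2$$
whenever $\mathbf h$ has at most $k$ nonzero blocks.

BOMP [2] is the case $p=\infty$ of the following algorithm, in which step 1 takes a block of largest correlation.

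**Algorithm 1** (BOMP with exponent $p$). Start with $\Lambda^0=\emptyset$ and $\mathbf r^0=\mathbf y$. For $k=1,2,\dots$, until the stopping criterion is met:

1. Draw $\lambda_k=\ell$ with probability proportional to $\|\mathbf A'[\ell]\mathbf r^{k-1}\|^p$.
2. Set $\Lambda^k=\Lambda^{k-1}\cup\{\lambda_k\}$ and $\mathbf r^k=\mathcal P^\perp_{\Lambda^k}\mathbf y$.

Here $\mathcal P_\Lambda^\perp$ projects onto the orthogonal complement of the range of $\mathbf A[\Lambda]$.

Let $\|\mathbf e\|\le\varepsilon$ and $\delta=\delta^B_{K+1}$. Wen et al. [4] proved that BOMP recovers $T$ in $K$ iterations if
$$
\delta<\frac1{\sqrt{K+1}},\qquad \min_{i\in T}\|\mathbf x[i]\|>\frac{2\varepsilon}{1-\sqrt{K+1}\,\delta}, \tag{2}
$$
and that the first inequality is sharp. Li and Wen [1] weakened the second inequality and gave a necessary condition on the magnitudes. None of these bounds improves with $d$, and the usual RIP estimates need a number of measurements quadratic in $K$ to reach (2). However, all nonzero blocks of the counterexample in [1] point in the same direction. This suggests keeping the matrix and the noise arbitrary while making the directions random.

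The obstacle is that $\Lambda^k$ depends on those directions. Earlier analyses avoid it in several ways.

- Tropp and Gilbert [5] use matrices with independent columns.
- For Fourier sampling with nearly linear sample size, Kunis and Rauhut [6] treat the first iteration.
- Schnass [7] uses decaying coefficients.
- For multiple measurement vectors, that is $\mathbf A=\mathbf A_0\otimes\mathbf I_d$, the papers [8], [9] take a union bound over the $2^K$ subsets of $T$. This is informative only when $d$ is at least of order $K$.
- Zhang [10] obtains a constant RIP bound by allowing wrong selections and a multiple of $K$ iterations.

We show that the obstacle is real for BOMP, and that an exponent $p$ of order $\log M$ removes it. Our method is to condition on the history of the algorithm and prove that the signal remains concentrated.

Random selection of atoms was proposed for denoising by Elad and Yavneh [11]. The ideas of randomizing to limit selection bias, and of studying the conditional law, come from adaptive data analysis [12], [13].

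Section II states the results. Sections III and IV prove the sufficient conditions, and Section V concludes. Two auxiliary results are proved in Sections VI and VII.

## II. Main Results

**Definition 2.** Fix $T$ and numbers $a_i>0$, $i\in T$. The signal has *random directions* if
$$\mathbf x[i]=a_i\mathbf O_i\mathbf s[i]/\sqrt d\qquad(i\in T),$$
where $\mathbf s$ is uniform on $\{\pm1\}^{Kd}$ and the orthogonal matrices $\mathbf O_i$ are fixed, or random and independent of $\mathbf s$.

Thus $\|\mathbf x[i]\|=a_i$. For $d=1$ this means arbitrary magnitudes and random signs. Independent Haar matrices $\mathbf O_i$ give independent directions uniform on the sphere.

Throughout, $a_{\min}=\min_{i\in T}a_i$, $0<\eta<1$, $0<\beta\le1/2$, and
$$
L=\log(M/\beta),\qquad p=10L/\eta .
$$
Since $\log(1+\eta/2)\ge0.4\eta$,
$$
KM(1+\eta/2)^{-p}\le KMe^{-4L}\le\beta/32. \tag{3}
$$
So, with probability at least $1-\beta/32$, each of the first $K$ selected correlations is within a factor $1+\eta/2$ of the largest one.

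**Theorem 1.** *There is $c>0$, depending only on $\eta$, with the following property. Suppose that $\delta^B_{K+1}\le\delta$, where*
$$
0<\delta<\frac{1-\eta}2,\qquad \delta\le\frac{c\,d}{L^7}. \tag{4}
$$
*Let $\mathbf x$ have random directions and let $\|\mathbf e\|\le\varepsilon$. The noise may depend on $\mathbf A$ and $\mathbf x$, but not on the random draws of the algorithm. If*
$$
a_{\min}\ge\frac{2\varepsilon}{1-2\delta-\eta}, \tag{5}
$$
*then, with probability at least $1-\beta$, Algorithm 1 with stopping criterion $\|\mathbf r^k\|\le\varepsilon$ performs exactly $K$ iterations and returns $T$.*

The proof is given in Section III.

**Remark 1.** For blocks of polylogarithmic length, Theorem 1 replaces $\sqrt{K+1}$ by $2$ in both parts of (2), up to $\eta$. For $d=1$ it requires $\delta\le c/L^7$. The ratios between the $a_i$ are unrestricted.

**Remark 2.** The randomness can be moved from the signal to the matrix. Multiplying each $\mathbf A[\ell]$ on the right by an independent Haar matrix preserves the block RIP constants and the correlation norms. Theorem 1 then applies to any fixed signal satisfying (5). For example, take $d=1$ and randomly sampled rows of a Hadamard matrix, with random column signs. By the RIP estimate of [16], $K(\log M)^{O(1)}$ rows suffice to recover a fixed $K$-sparse signal in $K$ iterations with high probability.

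For Gaussian blocks, as considered in [8], [9], a single logarithm suffices.

**Theorem 2.** *Suppose that $\delta^B_{K+1}\le\delta$. Let $\mathbf x[i]\sim N(\mathbf 0,a_i^2\mathbf I_d/d)$, $i\in T$, and $\mathbf e\sim N(\mathbf 0,\sigma^2\mathbf I_m)$ be independent. There is an absolute constant $C$ such that, if*
$$
\theta:=\Big(\delta^2+\frac{(1+\delta)d\sigma^2}{a_{\min}^2}\Big)^{1/2}\le\frac{1-\eta}2,\qquad d\ge\frac{CL}{\eta^2}, \tag{6}
$$
*then $K$ iterations of Algorithm 1 give $\Lambda^K=T$ with probability at least $1-\beta$.*

The proof is given in Section IV. Next we show that Theorem 1 is false for $p=\infty$.

**Theorem 3.** *Let $K\ge2$ and $6\sqrt{d/(K-1)}\le\delta<1$. There are a matrix $\mathbf A=\mathbf A_0\otimes\mathbf I_d$ with $M=K+1$ and $\delta^B_{K+1}\le\delta$, a support $T$, and norms $a_i\in\{1/2,1\}$ with the following property. If the directions are independent and uniform on the sphere and $\mathbf e=\mathbf 0$, then BOMP selects a wrong block within $K$ iterations with probability at least $1-e^{-(K-1)/26}$.*

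*Proof.* Let $\mathbf f_1,\dots,\mathbf f_{K+1}$ be the standard basis and $\mathbf v=(K-1)^{-1/2}\sum_{i<K}\mathbf f_i$. Put $\gamma=0.9\delta$, and let the columns of $\mathbf A_0$ be
$$
\mathbf f_1,\ \dots,\ \mathbf f_{K-1},\qquad \sqrt{1-\kappa^2}\,\mathbf f_K+\kappa\mathbf v,\qquad \sqrt{1-\gamma^2}\,\mathbf f_{K+1}+\gamma\mathbf v .
$$
As in [1], the block RIP constant of $\mathbf A$ equals the RIP constant of $\mathbf A_0$. It is $\gamma$ at $\kappa=0$, and hence at most $\delta$ for small $\kappa>0$.

Take $T=\{1,\dots,K\}$, $a_i=1$ for $i<K$, and $a_K=1/2$. Suppose that only indices below $K$ have been selected, and let $S$ be the set of those that remain. The squared correlation of $i\in S$ is
$$
1+\frac{2\kappa}{\sqrt{K-1}}\langle\mathbf x[i],\mathbf x[K]\rangle+\frac{\kappa^2}{4(K-1)}. \tag{7}
$$
As $\kappa\to0$, uniformly in $\mathbf x$ and $S$, the correlations of blocks $K$ and $K+1$ are
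$$
\frac12+o(1)\qquad\text{and}\qquad\frac{\gamma}{\sqrt{K-1}}\Big\|\sum_{i\in S}\mathbf x[i]\Big\|+o(1).
$$
By (7), unless BOMP errs earlier, it reaches $S=\{i<K:\langle\mathbf x[i],\mathbf x[K]\rangle<0\}$. For this set,
$$\Big\|\sum_{i\in S}\mathbf x[i]\Big\|\ge\sum_{i<K}Z_i,\qquad Z_i=\max\{0,-2\langle\mathbf x[i],\mathbf x[K]\rangle\}.$$

Given $\mathbf x[K]$, the $Z_i$ are independent, with second moment $1/(2d)$ and a common mean $\mu$. For a standard Gaussian $\mathbf g\in\mathbb R^d$ we have $\mu\,\mathbb E\|\mathbf g\|=1/\sqrt{2\pi}$, so $\mu\ge1/\sqrt{2\pi d}$. The bound $\mathbb Ee^{-tZ_i}\le e^{-t\mu+t^2/(4d)}$ with $t=d\mu$ gives
$$
\Pr\Big(\sum_{i<K}Z_i\le\frac{(K-1)\mu}2\Big)\le e^{-(K-1)d\mu^2/4}\le e^{-(K-1)/26}.
$$
Outside this event, block $K+1$ has correlation at least $2.7/\sqrt{2\pi}-o(1)$, and $2.7/\sqrt{2\pi}>1.07$. Every correct block has correlation at most $1+o(1)$. For small $\kappa$, BOMP therefore selects block $K+1$. ∎

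**Remark 3.** The order $\sqrt{d/K}$ is exact for BOMP when $d,L\le K$. Indeed, apply (18) below to uniform signs with $u=K+L+1$, and take a union bound over all $\Lambda\subsetneq T$ and $\ell\notin\Lambda$, as in [8]. By (8), noiseless BOMP succeeds with probability at least $1-\beta$ if $20\delta\sqrt{1+u/d}<1$.

**Remark 4.** The constant $1/2$ in Theorem 1 cannot be increased for any exponent. Given $1/2<\delta<1$, fix $K$ with $\delta(1-K^{-1/2})>1-\delta$. Take $\mathbf A=\mathbf A_0\otimes\mathbf I_d$, where
$$
\mathbf A_0'\mathbf A_0=(1-\delta)\mathbf I_{K+1}+\delta\mathbf w\mathbf w',\qquad \mathbf w=(K^{-1/2},\dots,K^{-1/2},1)' .
$$
Then $\delta^B_{K+1}=\delta$. Let the first $K$ blocks of $\mathbf x$ be independent uniform unit vectors, and put $\mathbf z=K^{-1/2}\sum_i\mathbf x[i]$. With $\mathbf e=\mathbf 0$, the first correlation vectors are $(1-\delta)\mathbf x[i]+\delta\mathbf z/\sqrt K$ for $i\le K$, and $\delta\mathbf z$ for the wrong block.

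As $d\to\infty$, $\|\mathbf z\|\to1$ in probability, so the wrong block has the largest correlation with probability tending to one. The failure probability is thus at least $1/(K+1)-o(1)$ for every $p\in(0,\infty]$.

## III. Proof of Theorem 1

Condition on the $\mathbf O_i$ and absorb them into $\mathbf A$, so that $\mathbf x[i]=a_i\mathbf s[i]/\sqrt d$. By conditioning on any further randomness, we may also take $\mathbf e$ to be a function of $\mathbf s$. Put $a_\ell=0$ for $\ell\notin T$. In this section $C$ denotes constants depending only on $\eta$, and not on $c$.

For $\Lambda\subsetneq T$ and $\ell\notin\Lambda$, let $b=\max_{i\in T\setminus\Lambda}a_i$ and write
$$
b^{-1}\mathbf A'[\ell]\mathcal P_\Lambda^\perp\mathbf y=\mathbf U_\ell\mathbf s+\mathbf V_\ell\mathbf s+\mathbf z_\ell, \tag{8}
$$
where
$$
\mathbf U_\ell\mathbf s=\frac{\mathbf x[\ell]}b,\qquad
\mathbf V_\ell\mathbf s=\frac{\mathbf A'[\ell]\mathcal P_\Lambda^\perp\mathbf A\mathbf x-\mathbf x[\ell]}b,\qquad
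\mathbf z_\ell=\frac{\mathbf A'[\ell]\mathcal P_\Lambda^\perp\mathbf e}b .
$$
Let $\xi_\ell$ be the norm of (8). The dependence on $\Lambda$ is suppressed.

The Gram matrix of the projected blocks indexed by $(T\cup\{\ell\})\setminus\Lambda$ is a Schur complement. Its eigenvalues therefore lie in $[1-\delta,1+\delta]$. Hence the $d\times Kd$ matrices in (8) satisfy
$$
\|\mathbf U_\ell\mathbf s\|=a_\ell/b\le1,\qquad\|\mathbf U_\ell\|\le1/\sqrt d,\qquad\|\mathbf V_\ell\|\le\delta/\sqrt d . \tag{9}
$$

We use two auxiliary results. The first says that a smooth, even reweighting of independent signs preserves concentration. Derivatives are measured in the operator norm of multilinear forms.

**Proposition 1.** *Let $H(\mathbf s)=\sum_\alpha\phi_\alpha(\mathbf B_\alpha\mathbf s)$ be a finite sum on $\{\pm1\}^N$, with $\|\mathbf B_\alpha\|_F\le2$. Suppose that each $\phi_\alpha$ is even and $C^4$, with derivatives of orders $2,3,4$ bounded by $\gamma$, and that*
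$$\zeta:=104\gamma\Big\|\sum_\alpha\mathbf B_\alpha'\mathbf B_\alpha\Big\|\le\frac12 .$$
*Then the probability measure $\nu\propto e^H$ satisfies $\mathbb E_\nu\mathbf s\mathbf s'\preceq(1+\zeta)\mathbf I$. For symmetric $\mathbf F$ and $u>0$, it also satisfies*
$$
\nu\Big(|\mathbf s'\mathbf F\mathbf s-\mathbb E_\nu\mathbf s'\mathbf F\mathbf s|>64\big(\sqrt u\|\mathbf F\|_F+u\|\mathbf F\|\big)\Big)\le2e^{-u}. \tag{10}
$$

The second controls correlations taken at different iterations.

**Lemma 1.** *Suppose that $\delta^B_{K+1}\le\delta\le1/2$. Label $T$ as $1,\dots,K$ in any order. Put $\mathcal P_k^\perp=\mathcal P^\perp_{\{1,\dots,k\}}$, $b_k=\max_{i>k}a_i$ and $J=2+\log_2K$. For $\mathbf h$ supported on $T$, put $\mathcal N(\mathbf h)=\sum_{i\in T}\|\mathbf h[i]\|^2/a_i^2$. Then, for all such $\mathbf h$ and all $\mathbf f\in\mathbb R^m$,*
$$
\sum_{i\in T}\max_{0\le k<i}\|\mathbf A'[i]\mathcal P_k^\perp\mathbf f\|^2\le2J^2\|\mathbf f\|^2, \tag{11}
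$$
$$
\sum_{i\in T}\max_{0\le k<i}b_k^{-2}\|\mathbf A'[i]\mathcal P_k^\perp\mathbf A\mathbf h-\mathbf h[i]\|^2\le3\delta^2J^2\mathcal N(\mathbf h), \tag{12}
$$
$$
\sum_{i\in T}b_{i-1}^{-2}\|\mathbf A'[i]\mathcal P_{i-1}^\perp(\mathbf A\mathbf h+\mathbf f)\|^2\le5\mathcal N(\mathbf h)+3\|\mathbf f\|^2/a_{\min}^2 . \tag{13}
$$

We apply Lemma 1 to the order of selection, completed arbitrarily to an ordering of $T$. Note that $J\le4L$.

### A. Main Analysis

Set
$$
\tau=\frac{\eta}{1000p},\qquad R=\lceil6L\rceil,\qquad u=C_1L^5,\qquad\rho=10\delta\sqrt{1+u/d}.
$$
The constant $C_1=C_1(\eta)$ is fixed in Subsection B, and $c$ is chosen afterwards.

We describe a simulation that either aborts or reproduces the selections of Algorithm 1. Its *record* lists the selections, marks and tests of the completed iterations, as described below. The record of $k<K$ iterations determines $\Lambda=\Lambda^k$ and an even function $H$ on $\{\pm1\}^{Kd}$, initially $H=0$. Let
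$$\nu\propto e^H,\qquad \mu_\ell=\big(\mathbb E_\nu\|\mathbf U_\ell\mathbf s+\mathbf V_\ell\mathbf s\|^2\big)^{1/2}.$$
Call $\mathbf s$ *typical* for the record if, for all $\ell\notin\Lambda$,
$$
\big|\,\|\mathbf U_\ell\mathbf s+\mathbf V_\ell\mathbf s\|^2-\mu_\ell^2\,\big|\le\tau,\qquad\|\mathbf V_\ell\mathbf s\|\le\rho. \tag{14}
$$

Iteration $k+1$ proceeds as follows.

1. Abort if the actual $\mathbf s$ is not typical.
2. Permanently *mark* each $i\in T\setminus\Lambda$ with $\|\mathbf z_i\|>\tau$. The *pool* consists of the unmarked $i\in T\setminus\Lambda$ with $\mu_i\ge1/10$.
3. Draw $\ell\notin\Lambda$ with probability proportional to $\xi_\ell^p$. If it is marked, select it. If it is neither marked nor in the pool, abort.
4. If it is in the pool, discard it without recording it and run *tests*. A test proposes $i$ from the pool with probability proportional to $\mu_i^p$, and accepts it with probability $q=\frac12(\xi_i/\mu_i)^p$. Select the first accepted index. Abort as soon as any index has been rejected $R$ times since the start of the simulation.
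5. For each test of this iteration, add $\log\tilde q(\cdot)$ to $H$ if it accepted, and $\log(1-\tilde q(\cdot))$ if it rejected.

The function $\tilde q$ is a smooth, noiseless version of $q$. To define it, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For a test of $i$, $r\in\mathbb R$ and $\mathbf v,\mathbf w\in\mathbb R^d$, put
$$
\begin{aligned}
t(\mathbf v,\mathbf w)&=(a_i/b)^2-\mu_i^2+2\rho\langle\mathbf v,\mathbf w\rangle+\rho^2\|\mathbf w\|^2,\\
g(r)&=\chi(r)\big[(1+\tau r/\mu_i^2)^{p/2}-1\big],\\
\psi(\mathbf v,\mathbf w)&=\tfrac12+\tfrac12\chi(\|\mathbf v\|^2)\,\chi(\|\mathbf w\|^2)\,g\big(t(\mathbf v,\mathbf w)/\tau\big),
\end{aligned}
$$
with $g=0$ outside $[-2,2]$. Define $\tilde q(\mathbf s)=\psi(\mathbf U_i\mathbf s,\mathbf V_i\mathbf s/\rho)$.

The function $\psi$ is even and takes values in $[0.4,0.6]$. For typical $\mathbf s$,
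$$\tilde q(\mathbf s)=\tfrac12\big(\|\mathbf U_i\mathbf s+\mathbf V_i\mathbf s\|/\mu_i\big)^p.$$
In step 4 we have $|\xi_i/\mu_i-1|\le110\tau$, and the same bound holds with $\mathbf z_i$ omitted. Hence
$$
q\in[0.4,0.6],\qquad|q-\tilde q(\mathbf s)|\le6p\|\mathbf z_i\|. \tag{15}
$$
In particular, step 4 is rejection sampling from the law of Algorithm 1 conditioned on the pool. The simulation can therefore be coupled with the algorithm until it aborts.

**Lemma 2.** *If $c$ is small enough, every record of $k<K$ iterations that can occur satisfies*
$$
|\mu_\ell-a_\ell/b|\le(1+\eta/4)\delta\quad(\ell\notin\Lambda),\qquad\nu(\mathbf s\text{ is not typical})\le4Me^{-u}. \tag{16}
$$

*Proof.* By (4), for small $c$,
$$
\frac{\delta u}d\le\frac{cC_1}{L^2},\qquad\delta\sqrt{\frac ud}\le\frac{\sqrt{cC_1}}L,\qquad\rho^2\le100\delta,\qquad\delta\le\rho\le C\delta L^{5/2}. \tag{17}
$$

We use induction on $k$. Consider a test in the record. By (16) at the iteration of that test, $|(a_i/b)^2-\mu_i^2|\le C\rho$. On the region $\|\mathbf v\|^2,\|\mathbf w\|^2\le2$, the function $t$ and its derivatives are therefore bounded by $C\rho$.

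Also $g(0)=0$. The first four derivatives of $g$ and of the two cutoff factors are bounded by absolute constants. By the chain rule and (17), the derivatives of orders $2,3,4$ of $\log\psi$ and $\log(1-\psi)$ are bounded by
$$
\gamma=C\big(\rho/\tau+(\rho/\tau)^4\big)\le C\delta L^4 .
$$

Let $\mathbf B_\alpha$ consist of $\mathbf U_i$ stacked on $\mathbf V_i/\rho$, for the index and iteration of test $\alpha$. By (9), $\|\mathbf B_\alpha\|_F\le2$. Each index is tested at most $R$ times, and $\mathbf U_i$ acts only on block $i$. Thus (12) gives
$$
\Big\|\sum_\alpha\mathbf B_\alpha'\mathbf B_\alpha\Big\|\le\frac{R(1+3J^2)}d\le\frac{CL^3}d .
$$
So Proposition 1 applies to $H$ with $\zeta\le C\delta L^7/d\le Cc\le\eta/2$. This bound is uniform in $k$, and it is trivial for $k=0$.

It follows that $\mathbb E_\nu\|\mathbf V_\ell\mathbf s\|^2\le(1+\eta/2)\delta^2$. The triangle inequality in $L^2(\nu)$ gives the first part of (16).

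Up to an additive constant, $\|\mathbf U_\ell\mathbf s+\mathbf V_\ell\mathbf s\|^2=\mathbf s'\mathbf F\mathbf s$, where
$$\mathbf F=\mathbf U_\ell'\mathbf V_\ell+\mathbf V_\ell'\mathbf U_\ell+\mathbf V_\ell'\mathbf V_\ell,\qquad \|\mathbf F\|\le\frac{3\delta}d,\qquad\|\mathbf F\|_F\le\frac{3\delta}{\sqrt d}.$$
By (17), the deviation in (10) is at most $\tau$ for small $c$. Applying (10) instead to $\mathbf V_\ell'\mathbf V_\ell$ gives
$$
\nu\big(\|\mathbf V_\ell\mathbf s\|>10\delta\sqrt{1+u/d}\,\big)\le2e^{-u}. \tag{18}
$$
A union bound over $\ell$ finishes the proof. ∎

We now bound the three ways of aborting.

*Step 3.* Here $\mathbf s$ is typical. Since $\sqrt\tau\le\eta/100$, (14) and (16) give
$$
|\xi_\ell-a_\ell/b|\le\delta+\eta/4+\|\mathbf z_\ell\| .
$$
Choose $i_*\in T\setminus\Lambda$ with $a_{i_*}=b$. For $j\notin T$, the block RIP and (5) give
$$
\|\mathbf z_{i_*}\|+\|\mathbf z_j\|\le\sqrt{2(1+\delta)}\,\varepsilon/b\le1-2\delta-\eta .
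$$
Hence $\xi_{i_*}-\xi_j\ge\eta/2$ and $\xi_j\le1$.

Moreover $\|\mathbf z_{i_*}\|\le0.62(1-2\delta-\eta)$, so $\xi_{i_*}\ge0.38$. An unmarked $i\in T\setminus\Lambda$ outside the pool has $\xi_i\le0.1+\sqrt\tau+\tau\le0.2$.

Every index that causes an abort thus has $\xi_\ell\le\xi_{i_*}/(1+\eta/2)$. By (3), the total probability of aborting in step 3 is at most $\beta/32$.

*Step 4.* Each test accepts with conditional probability at least $0.4$, and an accepted index is never tested again. The probability of this abort is at most $K(0.6)^R\le\beta/16$.

*Step 1.* We prove in Subsection B that, for every $k<K$,
$$
\Pr(\text{abort in step 1 of iteration }k+1)\le\frac\beta{2K}. \tag{19}
$$

The simulation therefore completes $K$ iterations with probability at least $1-\beta$. It selects only elements of $T$, so $\Lambda^K=T$.

It remains to check the stopping criterion. For $k<K$, (5) gives
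$$\|\mathbf r^k\|\ge\sqrt{1-\delta}\,a_{\min}-\varepsilon>\varepsilon,$$
whereas $\|\mathbf r^K\|=\|\mathcal P_T^\perp\mathbf e\|\le\varepsilon$.

### B. Proof of Inequality (19)

Let $\omega$ range over the finitely many records of $k$ completed iterations that can occur. Write $P(\omega|\mathbf s)$ for the probability of $\omega$ given $\mathbf s$.

By (11) and $\varepsilon\le a_{\min}/2$, for every $\omega$ and $\mathbf s$,
$$
\sum_{i\in T}\max\|\mathbf z_i\|^2\le J^2/2, \tag{20}
$$
where the maximum is over the iterations at whose start $i$ is unselected. A record therefore contains at most $J^2/(2\tau^2)$ marked indices.

The *outline* of a record lists these indices, the iteration at which each was first marked, and the iteration, if any, at which each was selected. Each entry has at most $M^3$ possibilities. The number $W$ of outlines thus satisfies
$$W\le e^{C_2L^5},$$
where $C_2$ depends only on $\eta$ and not on $C_1$.

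Let $\Pi(\omega)$ be the product of the proposal probabilities in $\omega$. It does not depend on $\mathbf s$. For a test $\alpha$, let $q_\alpha$ be $q$ or $1-q$ according to its outcome, and define $\tilde q_\alpha$ likewise. Dropping the probabilities of the draws in step 3, we obtain, whenever $P(\omega|\mathbf s)>0$,
$$
P(\omega|\mathbf s)\le\Pi(\omega)\prod_\alpha q_\alpha .
$$
For all $\omega$ and $\mathbf s$, define
$$
Q(\omega|\mathbf s)=\Pi(\omega)\prod_\alpha\tilde q_\alpha(\mathbf s)=\Pi(\omega)e^{H(\mathbf s)} .
$$

The records with a given outline are leaves of a tree that branches only at proposals and test outcomes. Their weights sum to at most one under any assignment of probabilities to the two outcomes at each test node. Hence $\sum_\omega Q(\omega|\mathbf s)\le W$.

For fixed $\omega$, the function $Q(\omega|\cdot)$ is proportional to its measure $\nu$. By (16),
$$
\mathbb E_{\mathbf s}\sum_\omega Q(\omega|\mathbf s)\,\mathbf 1\{\mathbf s\text{ is not typical for }\omega\}\le4MWe^{-u}. \tag{21}
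$$

Now fix $\mathbf s$ and consider the records with $P(\omega|\mathbf s)>0$. At each test, (15) gives
$$
D_\alpha:=\frac{q^2}{\tilde q}+\frac{(1-q)^2}{1-\tilde q}=1+\frac{(q-\tilde q)^2}{\tilde q(1-\tilde q)}\le\exp\big(150p^2\|\mathbf z_i\|^2\big).
$$
By (20),
$$\prod_\alpha D_\alpha\le e^{75p^2RJ^2}\le e^{C_3L^5},$$
where $C_3$ also depends only on $\eta$ and not on $C_1$. The numbers $q_\alpha^2/(\tilde q_\alpha D_\alpha)$ sum to one over the two outcomes of a test. The same tree argument yields
$$
\sum_\omega\frac{P(\omega|\mathbf s)^2}{Q(\omega|\mathbf s)}\le We^{C_3L^5}. \tag{22}
$$

By the Cauchy–Schwarz inequality, (21) and (22), the left side of (19) is at most
$$W\big(4Me^{C_3L^5-u}\big)^{1/2}.$$
This is at most $\beta/(2K)$ when $C_1=2C_2+C_3+6$. Theorem 1 follows. ∎

## IV. Proof of Theorem 2

Write $(\mathbf x,\mathbf e)$ as a coordinatewise scaling of a standard Gaussian vector $\mathbf g$. For $\Lambda\subsetneq T$ and $\ell\notin\Lambda$, with $b$ as above, the Schur complement bound gives
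$$
\mathbf c_\ell:=b^{-1}\mathbf A'[\ell]\mathcal P_\Lambda^\perp\mathbf y=\mathbf x[\ell]/b+\mathbf W_\ell\mathbf g,\qquad\|\mathbf W_\ell\|\le\theta/\sqrt d .
$$

Define
$$
w(\mathbf v)=\begin{cases}\|\mathbf v\|^p,&\|\mathbf v\|\ge1/4,\\ 4^{-p}\exp(8p\|\mathbf v\|^2-p/2),&\|\mathbf v\|<1/4.\end{cases}
$$
As a function of $\|\mathbf v\|$, it is increasing and convex, while $\log w-8p\|\mathbf v\|^2$ is nonincreasing and concave. Thus $w$ is convex and $\log w(\mathbf v)-8p\|\mathbf v\|^2$ is concave on $\mathbb R^d$.

Consider an auxiliary process that selects $i\in T\setminus\Lambda$ with probability proportional to $w(\mathbf c_i)$. At step $j$ it also records a conditionally independent exponential time $t_j$ of rate $\sum_{i\in T\setminus\Lambda}w(\mathbf c_i)$. Given the first $k$ selections and times, $\mathbf g$ has density proportional to
$$
e^{-\|\mathbf g\|^2/2}\prod_{j\le k}w\big(\mathbf c^{(j)}_{\lambda_j}\big)\exp\Big(-t_j\sum_{i\in T\setminus\Lambda^{j-1}}w\big(\mathbf c_i^{(j)}\big)\Big), \tag{23}
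$$
where $\mathbf c^{(j)}$ is computed with $\Lambda^{j-1}$.

This density is even. By (13) and (6), $\sum_j\|\mathbf c^{(j)}_{\lambda_j}\|^2\le5\|\mathbf g\|^2/d$. Hence (23) equals $e^{-\kappa\|\mathbf g\|^2/2}$ times a log-concave function, where $\kappa=1-80p/d>0$.

Such a law has covariance at most $\mathbf I/\kappa$. Under it, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\kappa t^2/2}$ [17]. Therefore, except with conditional probability $e^{-4L}$,
$$
\|\mathbf W_\ell\mathbf g\|\le\theta\kappa^{-1/2}\big(1+\sqrt{8L/d}\,\big)\le\theta+\eta/8,
$$
provided that $C$ in (6) is large. By (3), this holds for all $\ell$ and all steps of the auxiliary process, except with probability $\beta/32$. A chi-square tail bound also gives $\|\mathbf x[i]\|\ge(1-\eta/8)a_i$ for all $i\in T$, except with probability $\beta/4$.

At a state where these bounds hold, some correct block has $\|\mathbf c_i\|\ge1/2+\eta/4$, and every wrong block has $\|\mathbf c_\ell\|\le1/2$. The unnormalized weights of Algorithm 1 and of the auxiliary process then differ by at most $2^{-p}$ per index. Their next selections have total variation distance at most $M(1+\eta/2)^{-p}$.

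Couple the two processes step by step. By (3), they agree for $K$ steps with probability at least $1-\beta$. The auxiliary process always returns $T$. ∎

## V. Conclusion

For signals with random directions, BOMP still needs a block RIP constant of order at most $\sqrt{d/K}$. A mildly randomized selection removes the dependence on $K$ from both the RIP bound and the magnitude condition. For blocks of polylogarithmic length it reaches the sharp constant $1/2$.

We do not claim that the exponent $7$ in (4) is optimal. Theorem 3 uses blocks of prescribed norms, so it does not decide whether randomized selection is necessary in the Gaussian setting of Theorem 2.

## VI. Proof of Proposition 1

Let $\mathbf s^i$ be $\mathbf s$ with coordinate $i$ flipped, and let $\partial_if(\mathbf s)=f(\mathbf s^i)-f(\mathbf s)$. Let $[f]$ be the maximum over $\mathbf s$ of the norm of the matrix with zero diagonal and off-diagonal entries $\partial_i\partial_jf(\mathbf s)$.

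*Step 1: $[H]\le\zeta$.* Fix $\mathbf s$ and one term $\phi(\mathbf B\mathbf s)$. Let $\mathbf b_i=\mathbf B(\mathbf s^i-\mathbf s)$, so that $\sum_i\|\mathbf b_i\|^2\le16$. Put
$$
I_{ij}=\int_0^1\!\!\int_0^1\mathbf b_i'\,\nabla^2\phi(\mathbf B\mathbf s+t\mathbf b_i+t'\mathbf b_j)\,\mathbf b_j\,dt\,dt' .
$$
For $i\ne j$ this is the mixed difference of the term, and $|I_{ii}|\le\gamma\|\mathbf b_i\|^2$. Expanding the Hessian in the two increments gives, for all $i,j$,
$$
I_{ij}=\mathbf b_i'\nabla^2\phi(\mathbf B\mathbf s)\mathbf b_j+\mathbf n_i'\mathbf b_j+\mathbf b_i'\mathbf n_j+r_{ij},
$$
where
$$\mathbf n_i=\int_0^1\big[\nabla^2\phi(\mathbf B\mathbf s+t\mathbf b_i)-\nabla^2\phi(\mathbf B\mathbf s)\big]\mathbf b_i\,dt .$$
The third and fourth derivative bounds give $\|\mathbf n_i\|\le\gamma\|\mathbf b_i\|^2$ and $|r_{ij}|\le\gamma\|\mathbf b_i\|^2\|\mathbf b_j\|^2$.

For a unit vector $\mathbf v$, let $X=\|\sum_iv_i\mathbf b_i\|$ and $Y^2=\sum_iv_i^2\|\mathbf b_i\|^2$. Then $\sum_i|v_i|\|\mathbf b_i\|^2\le4Y$, so
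$$
\Big|\sum_{i\ne j}v_iv_jI_{ij}\Big|\le\gamma(X^2+8XY+17Y^2)\le\gamma(5X^2+21Y^2).
$$
Summed over $\alpha$, each of $X^2$ and $Y^2$ is at most $4\|\sum_\alpha\mathbf B_\alpha'\mathbf B_\alpha\|$. This proves $[H]\le\zeta$.

*Step 2: a variance bound.* We claim that, for any function $G$ with $[G]\le1$, the measure $\pi\propto e^G$ satisfies
$$
\operatorname{Var}_\pi f\le\frac{1+[G]}4\,\mathbb E_\pi\sum_i(\partial_if)^2 . \tag{24}
$$
A result of this type is due to Anari et al. [14]. We give a proof by the discrete Bochner method of [15].

Let $\mathcal L_if=e^{\partial_iG/2}\partial_if$ and $\mathcal L=\sum_i\mathcal L_i$. These operators are self-adjoint in $L^2(\pi)$, and
$$
\langle f,-\mathcal L_if\rangle=\tfrac12\mathbb E_\pi\big[e^{\partial_iG/2}(\partial_if)^2\big]\le\tfrac12\mathbb E_\pi(\partial_if)^2 . \tag{25}
$$
The inequality is the arithmetic–geometric mean inequality on each edge of the cube.

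For $i\ne j$, the weight
$$\pi(\mathbf s)\exp\big(\partial_iG/2+\partial_jG/2+\partial_i\partial_jG/4\big)$$
is the same at the four corners obtained by flipping $i$ and $j$. The sum of $\partial_if\,\partial_jf$ over those corners is $(\partial_i\partial_jf)^2$. Hence
$$\mathbb E_\pi\big[e^{\partial_i\partial_jG/4}\,\mathcal L_if\,\mathcal L_jf\big]\ge0.$$

The operator norm is submultiplicative under entrywise products. So the zero-diagonal matrix with entries $e^{\partial_i\partial_jG/4}-1$ has norm at most $e^{[G]/4}-1$. Consequently
$$
\mathbb E_\pi(\mathcal Lf)^2\ge\big(2-e^{[G]/4}\big)\sum_i\mathbb E_\pi(\mathcal L_if)^2\ge2\big(2-e^{[G]/4}\big)\langle f,-\mathcal Lf\rangle .
$$
The last step holds because, on each edge, $-\mathcal L_i$ has eigenvalues $0$ and $2\cosh(\partial_iG/2)\ge2$.

The kernel of $\mathcal L$ consists of the constants. All other eigenvalues of $-\mathcal L$ are therefore at least $2(2-e^{[G]/4})\ge2/(1+[G])$. Together with (25), this proves (24).

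*Step 3: linear and quadratic functions.* If $G$ is even, then $\mathbb E_\pi\mathbf s=\mathbf 0$. Applying (24) to linear functions gives $\mathbb E_\pi\mathbf s\mathbf s'\preceq(1+[G])\mathbf I$. The choice $G=H$ proves the first assertion.

Let $f=\mathbf s'\mathbf F\mathbf s$ with $\mathbf F\ne\mathbf 0$, and let $\mathbf F^\circ$ be the off-diagonal part of $\mathbf F$. Then
$$\partial_if=-4s_i(\mathbf F^\circ\mathbf s)_i,\qquad [f]=8\|\mathbf F^\circ\|\le16\|\mathbf F\|.$$
For $|t|\le1/(32\|\mathbf F\|)$, the function $G=H+tf$ is even and $[G]\le1$. Hence
$$\operatorname{Var}_\pi f\le8\,\mathbb E_\pi\|\mathbf F^\circ\mathbf s\|^2\le16\|\mathbf F\|_F^2.$$
This variance is the second derivative of $\log\mathbb E_\nu e^{tf}$. Thus, in the same range of $t$,
$$\log\mathbb E_\nu e^{t(f-\mathbb E_\nu f)}\le8t^2\|\mathbf F\|_F^2.$$
Chernoff's bound gives (10). ∎

## VII. Proof of Lemma 1

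We use the dyadic argument of Rademacher and Menshov. For an integer interval $I=(j,j']$, let $\Delta_I=\mathcal P_j^\perp-\mathcal P_{j'}^\perp$. Disjoint intervals give projections onto orthogonal subspaces.

The interval $(0,k]$ is a disjoint union of dyadic intervals, with at most one of each length. There are at most $J-1$ lengths. For this decomposition,
$$\mathcal P_k^\perp=\mathbf I-\sum_I\Delta_I.$$
By the Cauchy–Schwarz inequality, the left side of (11) is at most
$$
J\Big(\|\mathbf A'[T]\mathbf f\|^2+\sum_{I}\|\mathbf A'[T]\Delta_I\mathbf f\|^2\Big)\le(1+\delta)J^2\|\mathbf f\|^2,
$$
where $I$ now ranges over all dyadic intervals in $(0,K]$. This proves (11).

A vector $\mathbf v$ in the range of $\Delta_I$ lies in the span of the blocks $1,\dots,\max I$. The block RIP therefore gives
$$\sum_{i>\max I}\|\mathbf A'[i]\mathbf v\|^2\le\frac{\delta^2}{1-\delta}\|\mathbf v\|^2.$$
Also $\sum_{i\in T}\|\mathbf A'[i]\mathbf A\mathbf h-\mathbf h[i]\|^2\le\delta^2\|\mathbf h\|^2$.

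Put $n_{i,k}=\|\mathbf A'[i]\mathcal P_k^\perp\mathbf A\mathbf h-\mathbf h[i]\|^2$. For $k<i$, only intervals with $\max I<i$ occur in the decomposition. Since $(1+\delta)/(1-\delta)\le3$, the preceding argument gives
$$\sum_i\max_{k<i}n_{i,k}\le\Gamma\|\mathbf h\|^2,\qquad \Gamma=3\delta^2J^2.$$
For $j\le k<i$, the number $n_{i,k}$ does not depend on the first $j$ blocks of $\mathbf h$. Hence, for every $0\le j<K$,
$$
\sum_{i>j}\max_{j\le k<i}n_{i,k}\le\Gamma\sum_{i>j}\|\mathbf h[i]\|^2 . \tag{26}
$$

Multiply (26) by $b_j^{-2}-b_{j-1}^{-2}\ge0$, with $b_{-1}^{-2}=0$, and sum over $j$. Since $b_{i-1}\ge a_i$,
$$
\sum_i\max_{k<i}b_k^{-2}n_{i,k}\le\Gamma\sum_ib_{i-1}^{-2}\|\mathbf h[i]\|^2\le\Gamma\mathcal N(\mathbf h). \tag{27}
$$
This is (12).

Finally, $\mathbf A'[i]\mathcal P_{i-1}^\perp=\mathbf A'[i]\Delta_{(i-1,i]}$. So, for every vector $\mathbf v$,
$$
\sum_{i>j}\|\mathbf A'[i]\mathcal P_{i-1}^\perp\mathbf v\|^2\le(1+\delta)\|\mathcal P_j^\perp\mathbf v\|^2 . \tag{28}
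$$
Redefine $n_{i,i-1}=\|\mathbf A'[i]\mathcal P_{i-1}^\perp\mathbf A\mathbf h\|^2$, and $n_{i,k}=0$ for $k<i-1$. By (28) with $\mathbf v=\mathbf A\mathbf h$, these numbers satisfy (26), and hence (27), with $\Gamma=(1+\delta)^2$. Combining this with (28) for $\mathbf v=\mathbf f$ and $j=0$ bounds the left side of (13) by
$$2(1+\delta)^2\mathcal N(\mathbf h)+2(1+\delta)\|\mathbf f\|^2/a_{\min}^2.$$
Since $\delta\le1/2$, (13) follows. ∎
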